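\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\ball}{\mathcal B}
\newcommand{\loss}{\mathcal L}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{Global Convergence of MAML at Explicit Width\\ and the Rank of the Meta Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-agnostic meta-learning (MAML) trains a network by differentiating through gradient descent. Wang, Wang, Sun and Li showed that its loss on deep networks converges linearly to zero if the width is large enough, the inner learning rate is small enough, and the Meta Neural Tangent Kernel (MetaNTK) has full rank. The two thresholds were not specified, and the rank was assumed. In this paper, we first prove that width $\widetilde O(N^2/\mu^2)$ suffices, where $N$ is the number of tasks and $\mu$ is the least eigenvalue of the MetaNTK. This bound does not depend on the number of inner steps, and it covers the whole stable range of both learning rates. Next, we prove that the MetaNTK has full rank whenever each query input occurs only once in the data, and that linear convergence at a width-independent rate fails when it is singular. Finally, for data of the first kind and a smaller outer learning rate, we reduce the width to $\widetilde O((N/\sigma_*)^{\max\{1,2\tau/(\tau+2)\}})$ for $\tau$ inner steps, where $\sigma_*$ is the least eigenvalue of the first-layer kernel. In particular, MAML with one or two inner steps reaches zero loss at near-linear width, at any fixed depth.
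\end{abstract}

\section{Introduction}

Meta-learning uses a collection of training tasks to prepare a model for new tasks with few samples. MAML \cite{maml} does so by learning an initialization. An inner loop adapts the network to the support samples of each task, and an outer loop minimizes the loss of the adapted networks on the query samples. For deep neural networks (DNNs) this loss is non-convex, and its gradient involves Hessians along the entire inner trajectory.

To our knowledge, the strongest global guarantee for this problem is due to Wang, Wang, Sun and Li \cite{source}. They show linear convergence to zero loss for sufficiently wide DNNs, assuming that a limiting kernel, the MetaNTK, has full rank. Their width threshold may depend in any way on the tasks and on the length of the inner loop. This leaves a first question:

\emph{How wide must the network be, and does a longer inner loop need a wider network?}

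The rank assumption also needs attention. In few-shot benchmarks, tasks are drawn from a common pool of inputs, and one input can carry different labels in different tasks. So we also ask:

\emph{When does the MetaNTK have full rank, and is the assumption needed?}

We address both questions for the Gaussian initialization and the standard parameterization used in \cite{source}. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Explicit Width for Any Number of Inner Steps.} Width $\widetilde O(N^2/\mu^2)$ suffices uniformly in the number of inner steps. The contraction factor can be taken arbitrarily close to that of kernel gradient descent (Theorem~\ref{thm:main}).
\item \textbf{Rank of the MetaNTK.} If no query input is reused, the rank assumption can be removed, even when the support sets overlap and their labels conflict. If the MetaNTK is singular, the conclusion of \cite{source} is false for almost all labels (Theorem~\ref{thm:rank}).
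\item \textbf{Near-Linear Width.} If no query input is reused, width $\widetilde O(N/\sigma_*)$ suffices for one or two inner steps, and a subquadratic width suffices for any fixed number of steps (Theorem~\ref{thm:linear}). The exponent $1$ is optimal for networks with one hidden layer.
\end{itemize}

\section{Related Works}

\textbf{Meta-Learning Optimization.} For general non-convex losses, MAML is known to reach stationary points \cite{fallah,ji}; the multi-step analysis of \cite{ji} takes an inner learning rate inversely proportional to the number of steps. The optimality gap of stationary points is bounded for two-layer networks in \cite{lwang}, and representation learning is proved for linear networks in \cite{collins,yuksel}. The closest works are \cite{source} and its earlier version \cite{report}, which introduced the MetaNTK. They work with a linearized, continuous-time inner loop and discard the Hessian terms in the limit of infinite width. We analyze the actual discrete inner loop and bound those terms at finite width.

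\textbf{Neural Tangent Kernels.} The neural tangent kernel (NTK) describes the training of wide networks \cite{jacot,lee}, and it is positive definite on distinct inputs for non-polynomial activations \cite{jacot,carvalho}. We borrow three techniques from this literature: Gaussian conditioning for the concentration of the NTK \cite{arora}, Hessian bounds through the $\ell_\infty$ norm of backpropagated vectors \cite{liu}, and path-length bounds for gradient descent \cite{oymak}. We prove the versions that we use.

\textbf{Width in Supervised Learning.} With tailored initializations, deep networks can be trained at a width that is linear \cite{nm,nguyen} or even sublinear \cite{bombari} in the number of samples. Under LeCun's initialization, Nguyen and Mondelli \cite{nm} need a first layer of quadratic width. A recent analysis of Langevin dynamics also uses quadratic width, and reaches a positive loss floor \cite{tsipory}. Our proof of Theorem~\ref{thm:linear} builds on the idea in \cite{nm} of bounding the gradient from below through the second layer. The new step is to find second-layer directions that the inner loops barely detect.

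\section{Preliminaries}

\paragraph{Few-Shot Learning} There are $N$ tasks. Task $i$ has $n$ query inputs $X_i$ with labels $Y_i\in\R^{nk}$, and $m$ support inputs $X_i'$ with labels $Y_i'\in\R^{mk}$. Inputs lie in the unit ball of $\R^{d_{\rm in}}$, and all label entries are at most $y_{\max}$ in absolute value. We write $\mathcal Y=(Y_i)_{i=1}^N$, let $\U$ be the set of distinct inputs, and put $P=|\U|\le N(n+m)$.

\paragraph{Neural Net Setup} The network has $L\ge1$ hidden layers of width $l$:
\[
z^{(0)}=x,\qquad h^j=W^jz^{j-1}+b^j,\qquad z^j=\phi(h^j),\qquad f_\theta(x)=h^{L+1}\in\R^k .
\]
Numerical layer indices are put in parentheses. The activation $\phi\in C^3(\R)$ is not affine, and $\phi',\phi'',\phi'''$ are bounded; examples are tanh, softplus and GELU. At initialization all entries are independent centered Gaussians. Their variance is $\sigma_w^2/l$ in $W^j$ for $j\ge2$, $\sigma_1^2\in(0,\sigma_w^2]$ in $W^{(1)}$, and $\sigma_b^2>0$ in the biases.

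We let $\theta$ be $\sqrt l$ times the vector of all weights and biases. This is only a change of units: our learning rates $\lambda,\eta$ are the rates $\lambda/l,\eta/l$ of \cite{source}, and our kernels need no factor $1/l$.

\paragraph{MAML} On task $i$ the inner loop starts at $\psi_0=\theta$ and takes $\tau$ steps
\[
\psi_{s+1}=\psi_s-\lambda S_s^\top r_s,\qquad r_s=f_{\psi_s}(X_i')-Y_i',\qquad S_s=\nabla f_{\psi_s}(X_i').
\]
The meta-output is $F_i(\theta)=f_{\psi_\tau}(X_i)$. With $F=(F_i)_{i=1}^N$ and $g=F-\mathcal Y$, the outer loop is
\[
\theta_{t+1}=\theta_t-\eta\nabla\loss(\theta_t),\qquad \loss(\theta)=\tfrac12\|g(\theta)\|^2 .
\]

\paragraph{Second-Order Terms} Let $J=\nabla F$. By the chain rule, its $i$-th block of rows is
\begin{equation}\label{eq:J}
J_i(\theta)=\nabla f_{\psi_\tau}(X_i)\,M_{\tau-1}\cdots M_0,\qquad M_s=I-\lambda S_s^\top S_s-\lambda H_s .
\end{equation}
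Here $H_s$ is the sum of the Hessians of the $mk$ support outputs at $\psi_s$, weighted by the entries of $r_s$.

\section{Theoretical Results}

\textbf{Notation.} Norms are Euclidean for vectors (including blocks of parameters) and operator norms otherwise. The positive constants $c,C$ may change from line to line. They depend on $\phi,L,\sigma_w,\sigma_b,k,m,n,y_{\max}$ and on any parameters named in a statement, but never on $N$, $l$, $d_{\rm in}$ or the failure probability $\delta\in(0,1)$. We put
\[
\Lambda=\sqrt{\log(elN/\delta)},
\]
and $\widetilde O$ hides constants and logarithmic factors.

Let $\Theta$ be the infinite-width NTK, recalled in Appendix~\ref{app:setup}. Define
\[
T_\tau(K)=\lambda\sum_{s=0}^{\tau-1}(I-\lambda K)^s,\qquad A_i=\Theta(X_i,X_i')\,T_\tau\big(\Theta(X_i',X_i')\big).
\]
Let $B\in\R^{knN\times kP}$ send a function $h:\U\to\R^k$ to $\big(h(X_i)-A_ih(X_i')\big)_{i=1}^N$. The MetaNTK is
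\begin{equation}\label{eq:Phi}
\Phi=B\,\Theta(\U,\U)\,B^\top .
\end{equation}
This is the discrete-time form of the kernel of \cite{source}. Under Assumption~\ref{ass:stable} below, it is the limit of $J(\theta_0)J(\theta_0)^\top$ by Lemmas~\ref{lem:kernel} and~\ref{lem:meta}. Finally, $\sigma_*$ is the least eigenvalue of the $P\times P$ first-layer kernel
\[
\Sigma^{(1)}(x,\tilde x)=\E\big[\phi(\langle w,x\rangle+b)\,\phi(\langle w,\tilde x\rangle+b)\big],\qquad w\sim\mathcal N(0,\sigma_1^2I),\quad b\sim\mathcal N(0,\sigma_b^2).
\]

\subsection{Global Convergence of MAML}

\begin{assumption}[Stable Inner Loop]\label{ass:stable}
There are $\nu,\gamma\in(0,1]$ such that $\nu I\preceq\Theta(X_i',X_i')\preceq\frac{2-\gamma}{\lambda}I$ for all $i$.
\end{assumption}

Such $\nu,\gamma$ exist whenever each support set consists of distinct points (see Appendix~\ref{app:rank}) and $\lambda$ is below the stability threshold $2/\max_i\smax(\Theta(X_i',X_i'))$.

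\begin{theorem}[Global Convergence, Uniformly in $\tau$]\label{thm:main}
Let Assumption~\ref{ass:stable} hold, and suppose $\mu=\smin(\Phi)>0$. Let $0<\eta\le(2-\gamma)/\smax(\Phi)$, $\rho=\|I-\eta\Phi\|$ and $\varepsilon\in(0,\frac12]$. There is $C=C(\nu,\gamma)$, independent of $\tau,\lambda,\eta$, such that if
\[
l\ge C\,\frac{N^2\Lambda^8}{\varepsilon^2\mu^2},
\]
then with probability at least $1-\delta$ we have $\loss(\theta_0)\le CN\Lambda^2$ and
\[
\loss(\theta_t)\le\big(\rho^2+\varepsilon(1-\rho^2)\big)^t\,\loss(\theta_0)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\textbf{Remarks.} Theorem 1 of \cite{source}, as restated in its appendix, takes $\eta<2/(\smax(\Phi)+\mu)$ and gives the factor $(1-\eta\mu/3)^2$ per step. In that range $\rho=1-\eta\mu$. The choice $\varepsilon=\frac13$ then gives a factor of at most $1-2\eta\mu/3$, which is already smaller. As $\varepsilon\to0$ our factor tends to $\rho^2$, the exact worst-case factor of kernel gradient descent with $\Phi$.

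\paragraph{Main Proof Ideas} We show that on a ball of radius $R$ around $\theta_0$, each block $J_i$ is within $\widetilde O(R/\sqrt l)$ of a fixed matrix (Lemma~\ref{lem:meta}). We then measure the error of an outer step relative to $\Phi$. For this it is enough that $J$ moves by a small multiple of $\sqrt\mu$. The outer trajectory has length $R=\widetilde O(\sqrt{N/\mu})$, which gives the stated width.

\paragraph{Challenges} Comparing the factors in \eqref{eq:J} with their values at initialization gives an error that grows with $\tau$. We compare them with their values at the \emph{end} of the inner loop, so that the errors are summable. A second difficulty is that the outer loss does not control the support residuals, which we can only bound by $O(R)$. The operator norm of the Hessian would then give an error of $\widetilde O(R^2/\sqrt l)$ and a cubic width. We save a factor of $R$ by showing that the Hessian is smaller on the particular vectors to which it is applied.

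\subsection{Rank of the MetaNTK}

\begin{assumption}[Fresh Queries]\label{ass:fresh}
The $Nn$ query inputs are distinct, and none of them is a support input of any task.
\end{assumption}

The support sets may overlap or coincide, and the labels are arbitrary.

\begin{theorem}[Rank of the MetaNTK]\label{thm:rank}
We always have $\sigma_*>0$, and the following hold.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{ass:fresh}, $\smin(\Phi)\ge c\sigma_*$ for all $\lambda$ and $\tau$.
\item If the query inputs are merely distinct, then for each $\tau$ the matrix $\Phi$ has full rank for all but finitely many $\lambda$. If $Nn>P$, it is singular for all $\lambda$ and $\tau$.
\item Fix the inputs, the support labels, $\lambda$ and $\tau$. Suppose that Assumption~\ref{ass:stable} holds and $\Phi$ is singular. Then for all $\mathcal Y$ outside an affine hyperplane, and all $\eta>0$, $R_0>0$ and $\rho\in(0,1)$,
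\[
\lim_{l\to\infty}\Pr\big[\loss(\theta_t)\le R_0\rho^{2t}\text{ for all }t\big]=0 .
\]
\end{enumerate}
\end{theorem}

\textbf{Remarks.} By (a), Theorem~\ref{thm:main} applies to fresh queries with no rank assumption, and a single width $\widetilde O(N^2/\sigma_*^2)$ works for every $\tau$. By (b), distinct queries already imply full rank for small $\lambda$, the regime of \cite{source}. By (c), the assumption cannot be dropped in general. In particular, the conclusion of \cite{source} fails for generic labels once episodic training uses more queries than there are inputs in the pool.

\subsection{Global Convergence at Near-Linear Width}

\begin{theorem}[Near-Linear Width]\label{thm:linear}
Let Assumption~\ref{ass:fresh} hold. Fix any $\lambda>0$ and $\tau\ge0$, and put $\alpha=\max\{1,\frac{2\tau}{\tau+2}\}$. There are $c,C$, depending on $\lambda$ and $\tau$, such that if
\[
l\ge C\Lambda^6\Big(\frac N{\sigma_*}\Big)^{\alpha}\qquad\text{and}\qquad 0<\eta\le\frac cN\Big(\frac{\sigma_*}{N\Lambda^2}\Big)^{\tau+1/2},
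\]
then with probability at least $1-\delta$,
\[
\loss(\theta_t)\le(1-c\eta\sigma_*)^t\,\loss(\theta_0)\qquad\text{for all }t\ge0 .
\]
If the inner loop updates only a set of layers that excludes the first, as in ANIL \cite{anil}, the same holds with $\alpha=1$ for every $\tau$.
\end{theorem}

\paragraph{Main Proof Ideas} At this width we do not try to keep $JJ^\top$ close to $\Phi$. Instead we use that the first layer moves very little, so its features stay linearly independent. We can therefore perturb the second layer so as to steer each query separately while leaving all support pre-activations unchanged. The inner loops detect this perturbation only through the first layer, and the effect is of order $Rl^{-3/2}$ before later steps amplify it. This yields a Polyak--\L{}ojasiewicz inequality \cite{polyak}.

\textbf{Remarks.} For well-separated inputs $\sigma_*$ is bounded below, so the width is $\widetilde O(N)$ for $\tau\le2$. For $L=1$ no exponent below $1$ is possible. Both facts are proved in Appendix~\ref{app:opt}. The case $\tau=0$ is ordinary supervised learning. There the bound is near-linear, while that of \cite{nm} for LeCun's initialization is quadratic, although the settings differ: \cite{nm} allows narrow upper layers and uses inputs of norm $\sqrt{d_{\rm in}}$.

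\section*{Conclusion}

We gave explicit widths for the global convergence of MAML on deep networks: quadratic uniformly in the number of inner steps, and near-linear for one or two steps. We also proved the full-rank assumption for fresh queries and showed that it is necessary for a width-independent linear rate. Our results need a smooth activation, and we have not tracked the dependence on depth. The near-linear bound uses a polynomially small outer learning rate, and we do not know whether it extends to $\tau\ge3$ when all layers are adapted. When $\Phi$ is singular, Theorem~\ref{thm:rank} leaves open whether MAML reaches zero loss on a time scale that grows with the width.

\appendix
\section*{Overview of the Appendix}
\begin{itemize}
\item Appendix~\ref{app:setup}: the derivatives of the network and the limiting kernels.
\item Appendix~\ref{app:main}: three lemmas and the proof of Theorem~\ref{thm:main}.
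\item Appendix~\ref{app:rank}: the proof of Theorem~\ref{thm:rank}.
\item Appendix~\ref{app:linear}: the proof of Theorem~\ref{thm:linear} and the optimality of its exponent.
\end{itemize}

\section{Neural Network Setup}\label{app:setup}

Write $\theta^j=\sqrt l\,[W^j,b^j]$ and $u^j=(z^j,1)/\sqrt l$. Then $h^j=\theta^ju^{j-1}$ and $\|u^{(0)}\|\le\sqrt{2/l}$. The symbol $\circ$ denotes the entrywise product. For an output coordinate $a\in[k]$, let $d_a^j=\partial f_a/\partial h^j$ and $w_a^j=\partial f_a/\partial z^j$. Then $d_a^{L+1}$ is the $a$-th basis vector, and
\begin{equation}\label{eq:back}
w_a^j=(W^{j+1})^\top d_a^{j+1},\qquad d_a^j=\phi'(h^j)\circ w_a^j\quad(j\le L),\qquad \nabla_{\theta^j}f_a=d_a^j(u^{j-1})^\top .
\end{equation}
The derivatives in a direction $p=(p^j)_{j=1}^{L+1}$ satisfy $\dot h_p^{(1)}=p^{(1)}u^{(0)}$ and
\begin{equation}\label{eq:forw}
\dot h_p^{j+1}=p^{j+1}u^{j}+W^{j+1}\big(\phi'(h^{j})\circ\dot h_p^{j}\big),\qquad \dot u_p^j=\big(\phi'(h^j)\circ\dot h_p^j,\,0\big)/\sqrt l .
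\end{equation}
Differentiating once more and unrolling the recursion gives
\begin{equation}\label{eq:hess}
\nabla^2f_a[p,q]=\sum_{j=1}^L\big\langle w_a^j,\ \phi''(h^j)\circ\dot h_p^j\circ\dot h_q^j\big\rangle+\sum_{j=2}^{L+1}\big\langle d_a^j,\ p^j\dot u_q^{j-1}+q^j\dot u_p^{j-1}\big\rangle .
\end{equation}
To record the weak influence of the first layer, we use the norm
\[
\|p\|_*=l^{-1/2}\|p^{(1)}\|+\|(p^j)_{j\ge2}\|\le\sqrt2\,\|p\| .
\]

The limiting kernels on $\U$ are as follows. Let $Q^{(1)}(x,\tilde x)=\sigma_1^2\langle x,\tilde x\rangle+\sigma_b^2$. For $\xi\sim\mathcal N(0,Q^j)$ put
\[
\Sigma^j(x,\tilde x)=\E\,\phi(\xi_x)\phi(\xi_{\tilde x}),\qquad \dot\Sigma^j(x,\tilde x)=\E\,\phi'(\xi_x)\phi'(\xi_{\tilde x}),\qquad Q^{j+1}=\sigma_w^2\Sigma^j+\sigma_b^2 .
\]
Let $\Gamma^{L+1}$ be the all-ones matrix and $\Gamma^j=\sigma_w^2\,\dot\Sigma^j\circ\Gamma^{j+1}$. Then
\begin{equation}\label{eq:ntk}
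\Theta=\Big(\sum_{j=2}^{L+1}\Sigma^{j-1}\circ\Gamma^j\Big)\otimes I_k .
\end{equation}
The variances $Q^j(x,x)$ lie in $[\sigma_b^2,C]$, and $\phi'$ is continuous and not identically zero. Hence
\begin{equation}\label{eq:Gamma}
\Gamma^{(2)}(x,x)\ge c\qquad\text{for all }x\in\U .
\end{equation}

\section{Proof of Global Convergence}\label{app:main}

We first state three lemmas, then prove them, and finally deduce Theorem~\ref{thm:main}. Let $\ball(R)$ be the closed ball of radius $R$ around $\theta_0$, and put
\[
\beta=\Lambda R/\sqrt l .
\]
No constant in the lemmas depends on $R$.

\begin{lemma}[Local Bounds on the Network]\label{lem:net}
Let $l\ge C\Lambda^2$. With probability at least $1-\delta/4$, the following hold for all $R\in[\Lambda,\sqrt l]$, $\theta\in\ball(R)$, $x\in\U$, and all layers and output coordinates.
\begin{enumerate}[(a)]
\item $\|f_\theta(x)\|\le CR$, $\|W^j\|\le C$ for $j\ge2$, $\|d_a^j\|\le C$ and $\|\dot h_p^j\|\le C\|p\|_*$. The first three derivatives of $f_\theta(x)$ in $\theta$ have norm at most $C$.
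\item $\|d_a^j(\theta)-d_a^j(\theta_0)\|\le C\beta$ and $\|\nabla f_\theta(x)-\nabla f_{\theta_0}(x)\|\le C\beta$.
\item $\|w_a^j\|_\infty\le C\beta$ and $|\nabla^2f_a[p,q]|\le C\beta\|p\|_*\|q\|_*$.
\item If $p$ is an \emph{initial gradient}, that is, a row of $\nabla f_{\theta_0}(\U)$, then $\|\nabla^2f_a\,p\|\le C(\Lambda/\sqrt l+\beta^2)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Kernel Concentration]\label{lem:kernel}
Let $l\ge C\Lambda^2$. With probability at least $1-\delta/4$, at $\theta_0$ and for all $x,\tilde x\in\U$, $a,b\in[k]$ and $j\ge2$,
\[
\big|\langle d_a^j(x),d_b^j(\tilde x)\rangle-\mathbf 1_{a=b}\Gamma^j(x,\tilde x)\big|+\big\|\nabla f_{\theta_0}(x)\nabla f_{\theta_0}(\tilde x)^\top-\Theta(x,\tilde x)\big\|\le C\Lambda/\sqrt l .
\]
\end{lemma}

Let $\mathcal E$ be the event on which both lemmas hold. It does not depend on $\tau,\lambda,\eta$ or the labels. Put $\widehat J=B\,\nabla f_{\theta_0}(\U)$, with blocks $\widehat J_i=\nabla f_{\theta_0}(X_i)-A_i\nabla f_{\theta_0}(X_i')$.

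\begin{lemma}[Stability of the Meta-Jacobian]\label{lem:meta}
Let Assumption~\ref{ass:stable} hold. There is $C=C(\nu,\gamma)$ with the following property. Suppose $R\ge\Lambda$ and $l\ge C\Lambda^2R^4$. Then on $\mathcal E$, for all $\theta\in\ball(R)$, all $i$ and all $\tau$, we have $\|A_i\|\le C$ and
\begin{align}
\big\|F_i(\theta)-f_\theta(X_i)+A_i\big(f_\theta(X_i')-Y_i'\big)\big\|&\le C\beta R,\label{eq:Fexp}\\
\|J_i(\theta)-\widehat J_i\|&\le C\Lambda^2\beta .\label{eq:Jexp}
\end{align}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:net}}

\textbf{Step I. Bounds at initialization.} Standard Gaussian norm bounds give $\|W^j\|\le C$ for $j\ge2$, $\|b^j\|\le C\sqrt l$, and $\|h^{(1)}(x)\|\le C\sqrt l$ for all $x\in\U$, except with probability $CPe^{-cl}$.

Condition on hidden layers that satisfy these bounds, so that $\|u^j\|\le C$. By \eqref{eq:back}, $w_a^j$ is the image of row $a$ of $W^{L+1}$ under a fixed linear map of norm at most $C$. The same holds for the first $L$ blocks of an initial gradient $p$, and hence by \eqref{eq:forw} for $\dot h_p^j$ with $j\le L$. Therefore, for every unit vector $y$ determined by the hidden layers,
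\begin{equation}\label{eq:gauss}
\langle y,w_a^j\rangle\ \text{ and }\ \langle y,\dot h_p^j\rangle\ \text{ are centered Gaussians of variance at most }C/l .
\end{equation}
Likewise $f_a(x)$ is a centered Gaussian of variance at most $C$. A union bound over $O(P^2l)$ variables gives, at $\theta_0$ and with the required probability,
\begin{equation}\label{eq:inf}
\|f_{\theta_0}(x)\|\le C\Lambda,\qquad \|w_a^j\|_\infty+\|\dot h_p^j\|_\infty\le C\Lambda/\sqrt l\quad(j\le L).
\end{equation}

\textbf{Step II. Part (a).} On $\ball(\sqrt l)$ each $[W^j,b^j]$ moves by at most $1$. By induction on the layers, $\|u^j\|,\|w_a^j\|,\|d_a^j\|\le C$ and $\|\dot h_p^j\|\le C\|p\|_*$.

The map $h^{(1)}$ is linear in $\theta$. For $r\le3$, the $r$-th derivative of $h^{j+1}$ equals $W^{j+1}D^rz^j$ plus $r$ terms of norm at most $\|D^{r-1}u^j\|$. Also $D^rz^j$ is a sum of entrywise products of derivatives of $h^j$ with bounded derivatives of $\phi$. Since $\|y\circ y'\|\le\|y\|\|y'\|$, induction bounds all these derivatives by $C$. The bound on $f_\theta(x)$ then follows from \eqref{eq:inf}.

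\textbf{Step III. Parts (b) and (c).} Write $\Delta$ for the value at $\theta$ minus the value at $\theta_0$. By (a), $\|\Delta h^j\|\le CR$ and $\|\Delta u^j\|+\|\Delta W^j\|\le CR/\sqrt l$. From \eqref{eq:back},
\[
\|\Delta w_a^j\|\le C\|\Delta d_a^{j+1}\|+CR/\sqrt l,\qquad \|\Delta d_a^j\|\le C\|\Delta w_a^j\|+C\|\Delta h^j\|\,\|w_a^j(\theta_0)\|_\infty .
\]
Downward induction and \eqref{eq:inf} give $\|\Delta w_a^j\|+\|\Delta d_a^j\|\le C\beta$. This proves (b) and the first part of (c). The second part follows from \eqref{eq:hess}, whose second sum is at most $C\|p\|_*\|q\|_*/\sqrt l$.

\textbf{Step IV. Part (d).} Let $p$ be an initial gradient. From \eqref{eq:forw},
\[
\|\Delta\dot h_p^{j+1}\|\le CR/\sqrt l+C\|\Delta\dot h_p^j\|+C\|\Delta h^j\|\,\|\dot h_p^j(\theta_0)\|_\infty .
\]
Thus $\|\Delta\dot h_p^j\|\le C\beta$, and so $\|\dot h_p^j(\theta)\|_\infty\le C\beta$ for $j\le L$. At $\theta$ we get
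\[
\|w_a^j\circ\dot h_p^j\|\le\|w_a^j(\theta_0)\|_\infty\|\dot h_p^j\|+\|\Delta w_a^j\|\,\|\dot h_p^j\|_\infty\le C(\Lambda/\sqrt l+\beta^2).
\]
Inserting this in \eqref{eq:hess} proves (d). \qed

\subsection{Proof of Lemma \ref{lem:kernel}}

Fix $x,\tilde x,a,b$. With $C$ large, each estimate below fails with probability at most a small multiple of $\delta/P^2$, so a union bound completes the proof.

\textbf{Step I. Forward pass.} Given the earlier layers, the $l$ coordinate pairs of $(h^j(x),h^j(\tilde x))$ are i.i.d.\ centered Gaussian. Their covariance is given by $Q^{(1)}$ if $j=1$, and by $\sigma_w^2\langle z^{j-1}(\cdot),z^{j-1}(\cdot)\rangle/l+\sigma_b^2$ otherwise.

The quantities $\E\phi(\xi_1)\phi(\xi_2)$ and $\E\phi'(\xi_1)\phi'(\xi_2)$ are Lipschitz in the covariance of $\xi$ on bounded sets. Indeed, along a segment $Q_t$ of covariances, Gaussian integration by parts gives $\frac{d}{dt}\E\,G(\xi)=\frac12\operatorname{tr}\big(\frac{dQ_t}{dt}\,\E\nabla^2G(\xi)\big)$, and the expected Hessians are bounded by our assumptions on $\phi$. Bernstein's inequality and induction on $j$, applied also to the pairs $(x,x)$ and $(\tilde x,\tilde x)$, now give
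\begin{equation}\label{eq:fw}
\Big|\tfrac1l\langle z^j(x),z^j(\tilde x)\rangle-\Sigma^j(x,\tilde x)\Big|+\Big|\tfrac1l\big\langle\phi'(h^j(x)),\phi'(h^j(\tilde x))\big\rangle-\dot\Sigma^j(x,\tilde x)\Big|\le\frac{C\Lambda}{\sqrt l}.
\end{equation}

\textbf{Step II. Backward pass.} The claim for $d^{L+1}$ is exact. For $j\le L$, write $W=W^{j+1}$, $d=d_a^{j+1}(x)$ and $\tilde d=d_b^{j+1}(\tilde x)$. Let $\Pi$ be the orthogonal projection onto the span of $z^j(x)$ and $z^j(\tilde x)$. Let $\mathcal G$ be generated by $W\Pi$ and all parameters other than $W$. It determines $d,\tilde d,h^j(x)$ and $h^j(\tilde x)$.

Take an independent copy $W'$ of $W$ and set $\widetilde W=W(I-\Pi)+W'\Pi$. This matrix has the law of $W$ and is independent of $\mathcal G$. Moreover,
\[
w_a^j(x)-\widetilde W^\top d=\Pi w_a^j(x)-\Pi W'^\top d .
\]
Both terms have norm at most $C\Lambda/\sqrt l$. For the first we use \eqref{eq:gauss}. The second is a Gaussian vector in at most two dimensions, with variance at most $C/l$. The same holds for $\tilde x$. Hence, up to an error $C\Lambda/\sqrt l$, the inner product $\langle d_a^j(x),d_b^j(\tilde x)\rangle$ equals
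\[
\sum_{\iota=1}^l\phi'(h_\iota^j(x))\,\phi'(h_\iota^j(\tilde x))\,(\widetilde W^\top d)_\iota\,(\widetilde W^\top\tilde d)_\iota .
\]
Given $\mathcal G$, the summands are independent with sub-exponential norm at most $C/l$. By Bernstein's inequality and \eqref{eq:fw}, the sum is within $C\Lambda/\sqrt l$ of $\sigma_w^2\dot\Sigma^j(x,\tilde x)\langle d,\tilde d\rangle$. Downward induction proves the bound for $d^j$.

Finally, by \eqref{eq:back},
\[
\langle\nabla f_a(x),\nabla f_b(\tilde x)\rangle=\sum_{j=1}^{L+1}\langle d_a^j(x),d_b^j(\tilde x)\rangle\,\langle u^{j-1}(x),u^{j-1}(\tilde x)\rangle .
\]
The term $j=1$ is $O(1/l)$, and the others match \eqref{eq:ntk} up to $C\Lambda/\sqrt l$. \qed

\subsection{Proof of Lemma \ref{lem:meta}}

We drop the task index and write $\Theta'=\Theta(X',X')$. The width condition makes $\beta R$, and hence $\beta$, smaller than any prescribed constant. It also gives $\beta^2\le\Lambda/\sqrt l$.

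\textbf{Step I. Contraction.} Put $\omega=\nu\gamma/4$. Assumption~\ref{ass:stable} gives $\lambda\le2/\nu$ and
\[
\|I-\lambda\Theta'\|\le\max\{1-\lambda\nu,\,1-\gamma\}\le1-2\omega\lambda .
\]
So every matrix $K$ with $\|K-\Theta'\|\le\omega$ satisfies, for all $s$,
\begin{equation}\label{eq:T}
\|I-\lambda K\|\le1-\omega\lambda,\qquad\|T_s(K)\|\le\omega^{-1},\qquad\|T_s(K)-T_s(\Theta')\|\le\omega^{-2}\|K-\Theta'\| .
\end{equation}
The last bound follows by telescoping the powers. In particular $\|A\|\le C$.

\textbf{Step II. The inner trajectory.} We have $\|r_0\|\le CR$, and we claim that for all $s$
\begin{equation}\label{eq:res}
\|r_s\|\le(1-\omega\lambda)^s\|r_0\| .
\end{equation}
Suppose this holds up to time $s$. By Lemma~\ref{lem:net}(a), the steps up to $\psi_{s+1}$ have total length at most $C\|r_0\|/\omega$. Thus $\psi_0,\dots,\psi_{s+1}\in\ball(CR)$, with $C$ independent of $s$. Now $r_{s+1}=(I-\lambda\bar S_sS_s^\top)r_s$, where $\bar S_s$ is the average of $\nabla f(X')$ over the segment $[\psi_s,\psi_{s+1}]$. Lemmas~\ref{lem:net}(b) and~\ref{lem:kernel} give $\|\bar S_sS_s^\top-\Theta'\|\le C\beta\le\omega$, so \eqref{eq:T} closes the induction.

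Telescoping the same recursion gives
\[
\|r_s-(I-\lambda\Theta')^sr_0\|\le C\beta\lambda s(1-\omega\lambda)^{s-1}\|r_0\| .
\]
Also $f_{\psi_{s+1}}(X)-f_{\psi_s}(X)=-\lambda\big(\Theta(X,X')+O(\beta)\big)r_s$. Summing over $s<\tau$ proves \eqref{eq:Fexp}.

\textbf{Step III. Summable errors.} By \eqref{eq:res}, $\|\psi_s-\psi_\tau\|\le CR(1-\omega\lambda)^s$. Parts (b) and (c) of Lemma~\ref{lem:net} therefore give
\[
\|S_s-S_\tau\|\le C\beta\min\{1,R(1-\omega\lambda)^s\},\qquad\|H_s\|\le C\beta\|r_s\| .
\]
Splitting the first sum below at $s=\log R/(\omega\lambda)$, we obtain
\begin{equation}\label{eq:sums}
\sum_{s<\tau}\lambda\|S_s-S_\tau\|\le C\beta(1+\log R)\le C\Lambda^2\beta,\qquad\sum_{s<\tau}\lambda\|H_s\|\le C\beta R\le1 .
\end{equation}
Applying \eqref{eq:T} to $S_sS_s^\top$ shows that $\|I-\lambda S_s^\top S_s\|\le1$. Hence every product of consecutive matrices $M_s$ has norm at most $\exp(1)$.

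\textbf{Step IV. Comparison with the last iterate.} Fix a unit vector $v$ and put $G=\nabla f_{\psi_\tau}(X)$. Define $p_\tau=G^\top v$ and $p_s=M_sp_{s+1}$. Each $M_s$ is symmetric, so $p_0=J_i(\theta)^\top v$. We compare $p_s$ with
\[
\bar p_s=(I-\lambda S_\tau^\top S_\tau)^{\tau-s}G^\top v=G^\top v-S_\tau^\top\,T_{\tau-s}(S_\tau S_\tau^\top)\,S_\tau G^\top v .
\]
By \eqref{eq:T} and Lemma~\ref{lem:net}(b), $\bar p_s$ is within $C\beta$ of a combination of $k(m+n)$ initial gradients with coefficients bounded by $C$. Parts (c) and (d) of that lemma give
\[
\|H_s\bar p_{s+1}\|\le C\|r_s\|\big(\Lambda/\sqrt l+\beta^2\big)\le C\|r_s\|\,\Lambda/\sqrt l .
\]
The difference $p_s-\bar p_s$ vanishes at $s=\tau$ and satisfies
\[
p_s-\bar p_s=M_s(p_{s+1}-\bar p_{s+1})-\lambda\big(S_s^\top S_s-S_\tau^\top S_\tau+H_s\big)\bar p_{s+1}.
\]
By \eqref{eq:res} and \eqref{eq:sums}, $\|p_0-\bar p_0\|\le C\Lambda^2\beta+CR\Lambda/\sqrt l\le C\Lambda^2\beta$.

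Finally, $G$ and $S_\tau$ are within $C\beta$ of their values at $\theta_0$, and $S_\tau S_\tau^\top$ and $S_\tau G^\top$ are within $C\beta$ of the corresponding blocks of $\Theta$. So \eqref{eq:T} gives $\|\bar p_0-\widehat J_i^\top v\|\le C\beta$. This proves \eqref{eq:Jexp}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The rows of $B$ have $\ell_1$ norm at most $C$, so $\mu\le C$ and the width is large enough for Lemmas~\ref{lem:net} and~\ref{lem:kernel}. We work on $\mathcal E$ and write $g_t=g(\theta_t)$. Taking $R=\Lambda$ in \eqref{eq:Fexp} gives $\|g_0\|\le C\Lambda\sqrt N$, which is the bound on $\loss(\theta_0)$.

Now let $R=C_0\Lambda\sqrt{N/\mu}$, with $C_0$ so large that $R\ge\max\{\Lambda,\,12\|g_0\|/(\gamma\sqrt\mu)\}$. Put $\zeta=\varepsilon\gamma/16$. The assumed width satisfies the condition of Lemma~\ref{lem:meta}. That lemma and Lemma~\ref{lem:kernel} give, for $\theta\in\ball(R)$,
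\[
\|J(\theta)-\widehat J\|\le C\sqrt N\Lambda^3R/\sqrt l\le\zeta\sqrt\mu,\qquad\|\widehat J\widehat J^\top-\Phi\|\le CN\Lambda/\sqrt l\le\zeta\mu .
\]
Consequently, for all $\theta,\theta'\in\ball(R)$,
\begin{equation}\label{eq:rel}
\big\|\Phi^{-1/2}J(\theta')J(\theta)^\top\Phi^{-1/2}-I\big\|\le\zeta+2\zeta\sqrt{1+\zeta}+\zeta^2\le\varepsilon\gamma/4 .
\end{equation}

We prove by induction that
\begin{equation}\label{eq:path}
\sum_{s<t}\|\theta_{s+1}-\theta_s\|\le\frac{8}{\gamma\sqrt\mu}\big(\|g_0\|-\|g_t\|\big).
\end{equation}
Assume \eqref{eq:path} at time $t$. We may suppose $g_t\ne0$, since otherwise the iteration has stopped. Then $\theta_t\in\ball(2R/3)$ and $\|g_t\|\le\|g_0\|$. By \eqref{eq:rel},
\begin{equation}\label{eq:step}
\|\theta_{t+1}-\theta_t\|\le2\eta\|\Phi^{1/2}g_t\|\le4\|g_0\|/\sqrt\mu\le R/3 .
\end{equation}
So the segment $[\theta_t,\theta_{t+1}]$ lies in $\ball(R)$. Integrating $J$ along it and using \eqref{eq:rel},
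\[
g_{t+1}=(I-\eta\Phi)g_t-\eta\,\Phi^{1/2}\Psi\Phi^{1/2}g_t\qquad\text{with }\|\Psi\|\le\varepsilon\gamma/4 .
\]
Let $E_t=\|g_t\|^2-\|(I-\eta\Phi)g_t\|^2=\eta\,g_t^\top\Phi(2I-\eta\Phi)g_t$. Then
\[
E_t\ge\gamma\eta\|\Phi^{1/2}g_t\|^2\qquad\text{and}\qquad E_t\ge(1-\rho^2)\|g_t\|^2 .
\]
Expanding the square, and using $\|I-\eta\Phi\|\le1$ and $\eta\|\Phi\|\le2$, we find
\begin{equation}\label{eq:dec}
\|g_{t+1}\|^2\le\|g_t\|^2-E_t+4\|\Psi\|\,\eta\|\Phi^{1/2}g_t\|^2\le\|g_t\|^2-(1-\varepsilon)E_t .
\end{equation}
Together with \eqref{eq:step}, this gives
\[
\|g_t\|-\|g_{t+1}\|\ge\frac{E_t}{4\|g_t\|}\ge\frac{\gamma\sqrt\mu}{4}\,\eta\|\Phi^{1/2}g_t\|\ge\frac{\gamma\sqrt\mu}{8}\|\theta_{t+1}-\theta_t\| ,
\]
which proves \eqref{eq:path} at time $t+1$. Thus \eqref{eq:dec} holds for all $t$, and the bound $E_t\ge(1-\rho^2)\|g_t\|^2$ gives the stated rate. \qed

\section{Rank of the MetaNTK}\label{app:rank}

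\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\textbf{Positivity of $\sigma_*$.} This is known (compare \cite{jacot,carvalho}), and we include the short argument. If $v^\top\Sigma^{(1)}v=0$, then by continuity $\sum_xv_x\phi(\langle w,x\rangle+b)=0$ for all $w$ and $b$. Choose $w$ so that the numbers $t_x=\langle w,x\rangle$ are distinct. For $\chi\in C_c^\infty(\R)$ we get $\sum_xv_x(\phi*\chi)(st_x+b)=0$ for all $s$ and $b$. Differentiating $r$ times at $s=0$ gives
\[
(\phi*\chi)^{(r)}(b)\sum_xv_xt_x^r=0 .
\]
The function $\phi$ is non-affine with bounded derivative, so it is not a polynomial. Hence for every $r$ the first factor is nonzero for some $\chi$ and $b$. The Vandermonde determinant now gives $v=0$.

By \eqref{eq:ntk}, \eqref{eq:Gamma} and the Schur product theorem,
\begin{equation}\label{eq:pd}
\Theta(\U,\U)\succeq(\Sigma^{(1)}\circ\Gamma^{(2)})\otimes I_k\succeq\sigma_*(I\circ\Gamma^{(2)})\otimes I_k\succeq c\sigma_*I .
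\end{equation}
In particular, \eqref{eq:Phi} gives $\ker\Phi=\ker B^\top$.

\textbf{Part (a).} The columns of $B$ indexed by the query inputs form an identity matrix. Thus $BB^\top\succeq I$, and \eqref{eq:pd} gives the claim.

\textbf{Part (b).} For distinct queries these columns form a square matrix. Its entries are polynomials in $\lambda$, and it equals $I$ at $\lambda=0$. So its determinant has finitely many zeros. The second claim holds because $\operatorname{rank}B\le kP$.

\textbf{Part (c).} Take a unit vector $v\in\ker B^\top$ and put $\Delta=\langle v,(A_iY_i'-Y_i)_{i=1}^N\rangle$. The excluded hyperplane is $\{\Delta=0\}$. Apply Lemma~\ref{lem:meta} with $\delta=1/l$ and $R=l^{1/5}$, which is allowed for large $l$. Since $v^\top Bf_\theta(\U)=0$, the bound \eqref{eq:Fexp} gives, on $\mathcal E$,
\[
\sup_{\theta\in\ball(R)}|\langle v,g(\theta)\rangle-\Delta|\le C\sqrt N\Lambda\,l^{-1/10}\longrightarrow0 .
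\]
So for large $l$ we have $\loss\ge\Delta^2/8$ on $\ball(R)$. By \eqref{eq:Jexp} we also have $\|J\|\le C\sqrt N$ there.

Suppose that $\loss(\theta_t)\le R_0\rho^{2t}$ for all $t$. While the iterates stay in $\ball(R)$, their steps have total length at most $C\eta\sqrt{NR_0}/(1-\rho)$. This is less than $R$ for large $l$, so they never leave the ball, which contradicts $\loss(\theta_t)\to0$. The event in question is therefore disjoint from $\mathcal E$, and has probability at most $1/l$.
\end{proof}

\section{Proof of Global Convergence at Near-Linear Width}\label{app:linear}

\subsection{Proof of Theorem \ref{thm:linear}}

Constants may now depend on $\lambda$ and $\tau$. Let $R=C_0\Lambda\sqrt{N/\sigma_*}$. The constant $C_0$ is fixed in Step V, and the constants in the estimates before it do not depend on $C_0$. The constants in the conditions on $l$ and $\eta$ are chosen last. Since $\sigma_*\le C$, we may assume that $R\ge2\Lambda$ and that $\beta=\Lambda R/\sqrt l$ is small. Put $\kappa=1+\beta R$.

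\textbf{Step I. The first-layer features stay independent.} Let $U(\theta)$ be the matrix with columns $u^{(1)}(\theta,x)$, $x\in\U$. Then $U(\theta_0)^\top U(\theta_0)\succeq\frac1l\sum_{\iota=1}^l\xi_\iota\xi_\iota^\top$, where the vectors $\xi_\iota=(\phi(h_\iota^{(1)}(x)))_{x\in\U}$ are i.i.d.\ with second moment $\Sigma^{(1)}$.

Replace $\xi_\iota$ by zero if $\max_x|h_\iota^{(1)}(x)|>C\Lambda$, an event of probability at most $l^{-2}$. This only decreases the sum. By Cauchy--Schwarz it changes the mean by at most $CP/l\le\sigma_*/4$. Each summand $\xi_\iota\xi_\iota^\top/l$ now has norm at most $CP\Lambda^2/l$.

We use the matrix Chernoff bound \cite{tropp}. Let $Z$ be a sum of independent positive semidefinite $P\times P$ matrices of norm at most $M$, and let $\mu_0=\smin(\E Z)$. Then $\Pr[\smin(Z)\le(1-t)\mu_0]\le Pe^{-t^2\mu_0/(2M)}$ for $t\in[0,1]$. With $t=1/3$ and $l\ge C\Lambda^4N/\sigma_*$, this gives $U(\theta_0)^\top U(\theta_0)\succeq\frac{\sigma_*}2I$ with probability at least $1-\delta/2$. From now on we work on the intersection of this event with $\mathcal E$.

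The vector $u^{(1)}(\theta,x)$ depends only on $\theta^{(1)}$ and is $(C/l)$-Lipschitz in it. On $\ball(R)$ we therefore have $\|U(\theta)-U(\theta_0)\|\le C\sqrt PR/l\le\sqrt{\sigma_*}/5$, and hence
\begin{equation}\label{eq:U}
U(\theta)^\top U(\theta)\succeq\tfrac{\sigma_*}4I .
\end{equation}

\textbf{Step II. The inner trajectories.} Fix $\theta\in\ball(R)$ and a task. By Lemma~\ref{lem:net}(a) and induction on $s\le\tau$, we have $\psi_s\in\ball(CR)$ and $\|r_s\|\le CR$. The same argument with radius $\Lambda$ gives $\|g(\theta_0)\|\le C\Lambda\sqrt N$.

By \eqref{eq:back}, $\|\nabla_{\theta^{(1)}}f\|\le C/\sqrt l$, so $\|\psi_s^{(1)}-\theta^{(1)}\|\le CR/\sqrt l$. Writing $\zeta=Rl^{-3/2}$, we get
\begin{equation}\label{eq:slow}
\|u^{(1)}(\psi_s,x)-u^{(1)}(\theta,x)\|\le C\zeta\qquad\text{for all }x\in\U .
\end{equation}
For a query input $x$, let $D_x$ be the matrix with rows $d_a^{(2)}(x)^\top$, $a\in[k]$, evaluated at the final iterate $\psi_\tau$ of its own task. Lemmas~\ref{lem:net}(b) and~\ref{lem:kernel} together with \eqref{eq:Gamma} give, for a constant $c_1>0$,
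\begin{equation}\label{eq:D}
D_xD_x^\top=\Gamma^{(2)}(x,x)I+O(\beta)\succeq c_1I .
\end{equation}

\textbf{Step III. A direction that the inner loops barely detect.} Let $v=(v_x)_x$ be a unit vector in $\R^{knN}$, indexed by the query inputs. By Assumption~\ref{ass:fresh}, we can define a matrix $V$ whose column $x$ is $D_x^\top v_x$ for a query input and $0$ for a support input. Let $p$ be the direction whose only nonzero block is
\[
p^{(2)}=V\big(U(\theta)^\top U(\theta)\big)^{-1}U(\theta)^\top .
\]
Then $p^{(2)}U(\theta)=V$. Since $\|V\|_F\le C$, the bound \eqref{eq:U} gives $\|p\|\le C/\sqrt{\sigma_*}$.

Consider a support input $x'$ at an inner iterate $\psi_s$. There $\dot h_p^{(1)}=0$ and $\dot h_p^{(2)}=p^{(2)}u^{(1)}(\psi_s,x')$. By \eqref{eq:slow} and \eqref{eq:forw}, $\|\dot h_p^j\|\le C\zeta\|p\|$ for all $j$, and all these vectors vanish when $s=0$. In particular $\|S_sp\|\le C\zeta\|p\|$.

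Next we split \eqref{eq:hess}, viewed as a linear form in $q$, into two parts.
\begin{itemize}
\item The terms that contain $\dot h_p$ or $\dot u_p$ vanish when $s=0$. For $s\ge1$ they are at most $C\beta\zeta\|p\|\|q\|$, by Lemma~\ref{lem:net}(a) and (c).
\item The only other term is $\langle d_a^{(2)},p^{(2)}\dot u_q^{(1)}\rangle$, which is at most $C\|p\|\|q^{(1)}\|/l$. It is represented by a vector in the first block, whose $\|\cdot\|_*$ norm is at most $C\|p\|l^{-3/2}$.
\end{itemize}
Weighting by $\|r_s\|\le CR$, we obtain
\[
\|(M_0-I)p\|_*\le C\zeta\|p\|,\qquad\|(M_s-I)p\|_*\le C\kappa\zeta\|p\|\quad(s\ge1).
\]
Parts (a) and (c) of Lemma~\ref{lem:net} also give $\|M_sq\|_*\le C\kappa\|q\|_*$ for all $q$. The vectors $e_s=M_{s-1}\cdots M_0p-p$ satisfy $e_0=0$ and $e_{s+1}=M_se_s+(M_s-I)p$. Hence
\begin{equation}\label{eq:e}
\|e_\tau\|_*\le C\kappa^{\tau-1}\zeta\|p\| .
\end{equation}

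\textbf{Step IV. The Polyak--\L{}ojasiewicz inequality.} By \eqref{eq:J}, \eqref{eq:slow}, \eqref{eq:e} and Lemma~\ref{lem:net}(a), every query input $x$ satisfies
\[
(J(\theta)p)_x=D_x\,p^{(2)}u^{(1)}(\psi_\tau,x)+\nabla f_{\psi_\tau}(x)\,e_\tau=D_xD_x^\top v_x+O\big(\kappa^{\tau-1}\zeta\|p\|\big),
\]
and there is no error if $\tau=0$. Since $\sum_x\|v_x\|\le\sqrt{nN}$, the bound \eqref{eq:D} gives
\[
\langle v,J(\theta)p\rangle\ge c_1-C\kappa^{\tau-1}R^2l^{-3/2}.
\]
For $\tau\ge1$ the last term is at most
\[
CR^2l^{-3/2}+C\Lambda^{\tau-1}R^{2\tau}l^{-(\tau+2)/2}.
\]
The first summand is small because $\beta$ is. The second is small once $l$ is a large multiple of $\Lambda^{(6\tau-2)/(\tau+2)}(N/\sigma_*)^{2\tau/(\tau+2)}$, which the assumed width ensures. Thus $\|J(\theta)^\top v\|\ge c_1/(2\|p\|)$. Since $v$ was arbitrary, there is $c_2>0$ such that
\begin{equation}\label{eq:PL}
\|\nabla\loss(\theta)\|=\|J(\theta)^\top g(\theta)\|\ge c_2\sqrt{\sigma_*}\,\|g(\theta)\|\qquad\text{for all }\theta\in\ball(R).
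\end{equation}

Suppose instead that the inner loop updates only layers other than the first. Then the left side of \eqref{eq:slow} is zero, so $\dot h_p^j=0$ on the support inputs at every step. The first-block vector of Step III is removed by the projection onto the updated layers. Hence $e_\tau=0$, and \eqref{eq:PL} holds with $\alpha=1$. The next step is unchanged.

\textbf{Step V. Descent.} By Lemma~\ref{lem:net}(a) and $\|r_s\|\le CR$, one inner step has first and second derivatives of norm at most $CR$. By the chain rule, $\|\nabla F_i\|\le CR^\tau$ and $\|\nabla^2F_i\|\le CR^{2\tau}$ on $\ball(R)$. Also $\|F_i-Y_i\|\le CR$ there. So both $\|\nabla\loss\|$ and $\|\nabla^2\loss\|$ are at most $CNR^{2\tau+1}$ on $\ball(R)$, and our condition on $\eta$ makes this at most $1/\eta$.

Fix $C_0$ so that $R\ge4\|g_0\|/(c_2\sqrt{\sigma_*})$, where $g_t=g(\theta_t)$. Suppose that $\theta_t\in\ball(R/2)$ and $g_t\neq0$. The next step has length at most $1$, so it stays in $\ball(R)$. Taylor's formula and \eqref{eq:PL} give
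\[
\loss(\theta_{t+1})\le\loss(\theta_t)-\tfrac\eta2\|\nabla\loss(\theta_t)\|^2\le(1-c_2^2\eta\sigma_*)\,\loss(\theta_t),
\]
and also
\[
\|g_t\|-\|g_{t+1}\|\ge\frac{\eta\|\nabla\loss(\theta_t)\|^2}{2\|g_t\|}\ge\frac{c_2\sqrt{\sigma_*}}2\,\|\theta_{t+1}-\theta_t\| .
\]
Summing the last inequality over the steps so far gives $\|\theta_{t+1}-\theta_0\|\le2\|g_0\|/(c_2\sqrt{\sigma_*})\le R/2$. The theorem follows by induction. \qed

\subsection{Optimality of the Exponent}\label{app:opt}

Let $\sigma_1=\sigma_w$ and fix $a>0$. Suppose the inputs are unit vectors with $|\langle x,\tilde x\rangle|\le P^{-a}$ for $x\ne\tilde x$. The Hermite expansion, used in the same way in \cite{nm}, writes $\Sigma^{(1)}(x,\tilde x)$ as a power series in $(\sigma_w^2\langle x,\tilde x\rangle+\sigma_b^2)/(\sigma_w^2+\sigma_b^2)$. Its coefficients are nonnegative, and infinitely many are positive because $\phi$ is not a polynomial. Since $\sigma_b>0$, it follows that
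\[
\Sigma^{(1)}(x,\tilde x)=\sum_{r\ge0}\pi_r\langle x,\tilde x\rangle^r\qquad\text{with all }\pi_r>0 .
\]
Each matrix $(\langle x,\tilde x\rangle^r)_{x,\tilde x}$ is positive semidefinite. For $r=\lceil2/a\rceil$ it dominates $I/2$, by Gershgorin's theorem. Hence $\sigma_*\ge\pi_r/2$, a constant independent of $N$ and $d_{\rm in}$. For such data with fresh queries, Theorem~\ref{thm:linear} needs width $\widetilde O(N)$ when $\tau\le2$.

For large $P$, random unit vectors in dimension $d_{\rm in}=\lceil P^{3a}\rceil$ have this separation with high probability. A network with $L=1$ has $l(d_{\rm in}+k+1)+k$ parameters. If this number is less than $knN$, the image of the $C^1$ map $F$ has measure zero, so zero loss is unattainable for almost all labels. Thus $l\ge cN^{1-3a}$ is necessary. Since $a>0$ is arbitrary, the exponent $1$ cannot be lowered for $L=1$.

\end{document}
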